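# Gauges and Optimal First-Order Methods over Sets with Arbitrary Moduli of Smoothness and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasibility and optimization problems over convex sets accessed through linesearches and normal vectors. Liu and Grimmer proved that smoothness and strong convexity pass from a set to its squared gauge, derived three convergence rates, and conjectured an extension to uniformly smooth and uniformly convex sets. We prove this conjecture and show that the squared gauge inherits general moduli of smoothness and convexity. We then determine the dimension-free oracle complexity for every pair of moduli, up to a factor depending only on how well the problem is scaled. One projection-free method, whose only parameter is the target accuracy, attains this complexity for all pairs at once, with no logarithmic loss. The matching lower bound holds for randomized methods. On $p$-norm ellipsoids, the guarantee improves from $O(1/T)$ to $O(1/T^5)$ for $p=3/2$, and from $O(1/T^2)$ to $O(1/T^4)$ for $p=4$.

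**Keywords:** Minkowski gauges, projection-free methods, uniform convexity, Hölder smoothness, parameter-free methods, oracle complexity

## 1 Introduction

Let $S_1,\dots,S_m$ be compact convex sets with known interior points $e_i$. This paper concerns the feasibility problem
$$\text{find } x\in\textstyle\bigcap_i S_i \tag{1}$$
and, for concave $f$, the optimization problem
$$f_*=\max\{f(x)\mid x\in\textstyle\bigcap_i S_i\}. \tag{2}$$
Each set is available through linesearches and boundary normals. These provide values and subgradients of its gauge
$$\gamma_{S_i,e_i}(y)=\inf\{\lambda>0\mid y-e_i\in\lambda(S_i-e_i)\}.$$

The shape of a set can be described by how quickly its boundary leaves a supporting hyperplane. For boundary points $x,x'$ and a unit normal $\zeta$ at $x$, consider bounds
$$\delta(\|x-x'\|)\le\zeta^T(x-x')\le\omega(\|x-x'\|).$$
An $\alpha$-strongly convex set has $\delta(t)=\alpha t^2/2$, and a $\beta$-smooth set has $\omega(t)=\beta t^2/2$. Liu and Grimmer [1] showed that the squared gauge inherits these quadratic bounds. Using different methods in different cases, they obtained the complexities $O(1/\alpha\epsilon)$, $O(\sqrt{\beta/\epsilon})$ and $O(\sqrt{\beta/\alpha}\log(1/\epsilon))$. Their theory gains nothing from non-quadratic moduli, although their running example, the $p$-norm ellipsoid, has such a modulus whenever $p\ne2$.

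**Our Contributions.** We show that these three rates are instances of one formula:
$$\mathcal T(\epsilon)=1+\int_\epsilon^1N(\Delta)\frac{d\Delta}{\Delta},\qquad\text{where } N=N(\Delta)\text{ solves }\ N\,\omega\!\left(\frac{\delta^{-1}(\Delta)}{N^{3/2}}\right)=\Delta. \tag{3}$$

1. **Structure of Gauges for General Moduli.** Theorems 2 and 3 transfer $\delta$ and $\omega$ to the squared gauge, and Theorem 4 gives the converse. Quadratic moduli return exactly the global constants of [1]. Power moduli pass to the corresponding power of the gauge, as conjectured in [1, Section 6].
2. **One Method for All Moduli.** Theorems 8 and 9 solve (1) and (2) in $O(\mathcal T(\epsilon))$ iterations. The method is not given $\omega$, $\delta$, any radius, or the optimal value.
3. **A Matching Lower Bound.** Theorem 10 shows that randomized methods need $\Omega(\mathcal T(\epsilon))$ queries. Its constants are absolute, so the bound is uniform over all pairs $(\omega,\delta)$.

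| $\omega(t)$ near $0$ | $\delta(t)$ near $0$ | Order of $\mathcal T(\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| $t$ | $\alpha t^2$ | $1/(\alpha\epsilon)$ |
| $\beta t^2$ | $0$ | $\sqrt{\beta/\epsilon}$ |
| $\beta t^2$ | $\alpha t^2$ | $\sqrt{\beta/\alpha}\,\log(1/\epsilon)$ |
| $t^p$ | $0$ | $\epsilon^{-2/(3p-2)}$ |
| $t^p$ | $t^q$, $q>p$ | $\epsilon^{-2(q-p)/(q(3p-2))}$ |
| $t^2\log(e/t)$ | $t^2$ | $\log^{3/2}(1/\epsilon)$ |

*Table 1. Values of (3), with $1\le p\le2\le q$. The first three rows are the rates of [1].*

**Outline.** Section 2 defines the moduli and gives examples. Section 3 contains the theorems on gauges, Section 4 the method, and Section 5 the lower bound. The appendix holds deferred proofs.

### 1.1 Related Works

**Structural Results on Gauges.** The gauge of a symmetric body is a norm. In that case, inequalities like Theorems 2 and 3 are classical up to constants: see Figiel [2], Xu and Roach [3], and the survey [4]. Molinaro [5] treats strong convexity measured in a set's own gauge. The closest work is [1], which needs no symmetry and compares Hessians with those of tangent balls. We use an exact first-order identity instead.

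**Optimization over Gauges.** Radial methods originate with Renegar [6], and the reformulation of (2) that we use is Grimmer's radial dual [7]. Samakhoana and Grimmer [8] remove the need for a common interior point. Luner and Grimmer [9] give interpolation conditions for structured sets. The set curvature used in [8, 9] is quadratic.

**Universal Methods and Restarting.** For functions with known power moduli, the exponents in Table 1 go back to Nemirovski and Nesterov [10]. Lan [11] and Nesterov [12] adapt to unknown Hölder smoothness. Our inner iteration is the accelerated Polyak minorant step of Deng, Lan and Lin [13], who restart it optimally under Hölder growth when the optimal value is known. The general restart schemes of [14, 15] need no such value but lose logarithmic factors in total work. We borrow geometrically spaced target decreases from [15], and the idea of revising a guess once it is refuted from [16]. Our rule for moving between targets is what keeps the overhead constant.

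**Lower Bounds.** We build on the maximum-of-affine construction [17], its smoothing [18], chains of quadratics combined over a simplex [19], and random rotations [20]. The new difficulty is to make all scales in (3) hard at once while respecting both moduli.

**Conditional Gradient-Type Methods.** Recent work studies the complexity of curved sets under a linear minimization oracle [21, 22, 23]. That oracle behaves differently. For example, smoothness of the set alone gives no acceleration there [22].

## 2 Preliminaries on Moduli of Smoothness and Convexity

Norms are Euclidean, $B(x,r)$ is a closed ball, and a *body* is a compact convex set with nonempty interior. For a convex function $\phi$ and a subgradient $g$ at $y$, write
$$V_\phi(z;y)=\phi(z)-\phi(y)-g^T(z-y).$$

**Moduli.** A *smoothness modulus* is a function $\omega$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$, such that $\omega(t)/t$ is nondecreasing and $\omega(t)/t^2$ is nonincreasing. A *convexity modulus* is a continuous function $\delta\ge0$ with $\delta(0)=0$, such that $\delta(t)/t^2$ is nondecreasing.

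**Smooth and Convex Sets.** Let $\zeta$ be a unit normal of a body $S$ at $x\in\operatorname{bdry}S$. With respect to $(x,\zeta)$, we call $S$

- *$\omega$-smooth* if $\zeta^T(x-x')\le\omega(\|x-x'\|)$ for all $x'\in\operatorname{bdry}S$;
- *$\delta$-convex* if $\zeta^T(x-x')\ge\delta(\|x-x'\|)$ for all $x'\in S$.

If no pair $(x,\zeta)$ is named, the property holds for all pairs. We have
$$\|x'-(x-\zeta/\kappa)\|^2-\kappa^{-2}=\|x-x'\|^2-\tfrac2\kappa\zeta^T(x-x').$$
Thus the outer and inner ball conditions of [1] give the moduli $\alpha t^2/2$ and $\beta t^2/2$.

**Normalization.** A pair of moduli is *normalized* if $\omega(1)=\delta(1)=1$. Then $\omega(t)\ge\min\{t,t^2\}$, and $\delta(t)\le t^2$ on $[0,1]$. The inverse $\rho=\delta^{-1}$ is defined on $(0,\infty)$, and $\rho(\Delta)/\sqrt\Delta$ is nonincreasing.

For a normalized pair and $A\ge1$, let $\mathcal S_A(\omega,\delta)$ consist of all $(S,e)$ such that
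$$B(e,1/A)\subseteq S\subseteq B(e,A),\qquad S\text{ is }A\omega\text{-smooth and }\delta(\cdot/A)\text{-convex}.$$
The parameter $A$ collects the geometric constants that [1] also suppresses in its big-O rates.

Let $N_\omega(r,\Delta)$ be the solution $N>0$ of $N\omega(rN^{-3/2})=\Delta$. The integrand in (3) is $N(\Delta)=N_\omega(\rho(\Delta),\Delta)$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *The number $N_\omega(r,\Delta)$ is well defined and nondecreasing in $\omega$ and $r$. For $\lambda\ge1$,*
$$\lambda^{1/2}\le\frac{N_\omega(r,\Delta/\lambda)}{N_\omega(r,\Delta)}=\frac{N_{\lambda\omega}(r,\Delta)}{N_\omega(r,\Delta)}\le\lambda^2,\qquad N_\omega(\lambda r,\Delta)\le\lambda^4N_\omega(r,\Delta).$$
*For a normalized pair, $N(1)=1$ and $N(\Delta)\ge1$ for $\Delta\le1$. Moreover, $N(\Delta')/N(\Delta)\in[1/4,4]$ whenever $\Delta'/\Delta\in[1,2]$.*

### 2.1 Common Families of Sets and their Moduli

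**Example 1. Quadratic Moduli.** Let $B(e,R)\subseteq S\subseteq B(e,D)$ and $A\ge\max\{2,1/R,4D\}$. Then $(S,e)\in\mathcal S_A(\omega,\delta)$ with $\omega(t)=t$ and $\delta(t)=(2t-1)_+^2$. If $S$ is $\beta$-smooth with $\beta\ge1$, one may take $\omega(t)=\min\{t,\beta t^2\}$. If it is $\alpha$-strongly convex with $\alpha\le1$, one may take $\delta(t)=\max\{\alpha t^2,(2t-1)_+^2\}$.

**Example 2. Functional Constraints.** Let $S=\{\Psi\le1\}$, where $\Psi$ is convex and differentiable and $\inf\Psi<1$. At $x\in\operatorname{bdry}S$,
$$\zeta^T(x-x')=\frac{V_\Psi(x';x)+1-\Psi(x')}{\|\nabla\Psi(x)\|}. \tag{4}$$
Hence upper and lower bounds on $V_\Psi$ give moduli for $S$.

**Example 3. $p$-Norm Ellipsoids.** Apply (4) to $\Psi(x)=\|Wx-b\|_p^p$ with $W$ invertible. For $1<p\le2$, this function has a $(p-1)$-Hölder gradient and is strongly convex on bounded sets. For $p\ge2$, it is uniformly convex of order $p$ and has a Lipschitz gradient on bounded sets. So the ellipsoid lies in $\mathcal S_A(t^{\min\{p,2\}},t^{\max\{p,2\}})$, with $A$ depending on the data and the dimension.

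## 3 The Structure of Gauges of Sets with General Moduli

In this section, $B(0,R)\subseteq S\subseteq B(0,D)$ and $\gamma=\gamma_{S,0}$. Fix $x\in\operatorname{bdry}S$, a unit normal $\zeta$ at $x$, and $y=sx$ with $s\ge0$. Note that $R\le\zeta^Tx\le D$.

For $r>1$, the vector $s^{r-1}\zeta/\zeta^Tx$ is a subgradient of $\gamma^r/r$ at $y$, and every subgradient arises in this way. Let $V_r(z;y)$ denote $V_{\gamma^r/r}(z;y)$ with this subgradient. The proofs are in Section 3.2.

**Theorem 2.** *Suppose $S$ is $\delta$-convex w.r.t. $(x,\zeta)$. For every $z$ and every positive $\lambda\ge\max\{\gamma(y),\gamma(z)\}$,*
$$V_2(z;y)\ge\lambda^2\,\tilde\delta\!\left(\frac{\|z-y\|}\lambda\right),\qquad\tilde\delta(d)=\min_{0\le b\le d}\left\{\frac{(d-b)^2}{2D^2}+\frac{\delta(b)}D\right\}.$$
*If $\delta(t)=\alpha t^q/q$ with $q\ge2$ and $\alpha>0$, then every $z$ also satisfies*
$$V_q(z;y)\ge\frac\mu q\|z-y\|^q,\qquad\mu=\left(D^{q/(q-1)}+(D/\alpha)^{1/(q-1)}\right)^{1-q}.$$

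**Theorem 3.** *Suppose $S$ is $\omega$-smooth w.r.t. $(x,\zeta)$. For every $z$ and every positive $\lambda\ge\max\{\gamma(y),\gamma(z)\}$,*
$$V_2(z;y)\le\lambda^2\,\tilde\omega\!\left(\frac{\|z-y\|}\lambda\right),\qquad\tilde\omega(d)=\frac{d^2}{2R^2}+\frac1R\,\omega\!\left(\frac{Dd}R\right).$$
*If $\omega(t)=\beta t^p/p$ with $1<p\le2$, then every $z$ also satisfies*
$$V_p(z;y)\le\frac Lp\|z-y\|^p,\qquad L=\frac{R+2^{2-p}\beta D^p}{R^{p+1}}.$$

For quadratic moduli, $\lambda$ cancels. We then obtain $\mu=\alpha/(D+\alpha D^2)$ and $L=(R+\beta D^2)/R^3$, the global constants of [1]. The second half of each theorem proves the conjecture of [1]. The first half shows that on bounded regions the square serves for all moduli, so an algorithm need not know the right power.

### 3.1 The Converse

**Theorem 4.** *Let $r>1$. If $V_r(z;x)\le\omega(\|z-x\|)$ for all $z\in S$, then $S$ is $(\zeta^Tx)\omega$-smooth w.r.t. $(x,\zeta)$. If $V_r(z;x)\ge\delta(\|z-x\|)$ for all $z\in S$, then $S$ is $(\zeta^Tx)\delta$-convex w.r.t. $(x,\zeta)$.*

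### 3.2 Proofs of the Theorems on Gauges

Write $z=tx'$ with $t=\gamma(z)$ and $x'\in\operatorname{bdry}S$. Put $d=\|z-y\|$ and $u=\|x-x'\|$.

**Lemma 5.** *For $r>1$,*
$$V_r(z;y)=\int_s^t(v^{r-1}-s^{r-1})\,dv+s^{r-1}t\,\frac{\zeta^T(x-x')}{\zeta^Tx}.$$

*Proof.* Substitute $\zeta^T(z-y)/\zeta^Tx=(t-s)-t\,\zeta^T(x-x')/\zeta^Tx$ into the definition of $V_r$. ∎

The next lemma compares $d$ with $u$. Its proof is in Appendix A.2.

**Lemma 6.** *We have $|t-s|\le d/R$, and*
$$d\le D|t-s|+\min\{s,t\}u,\qquad\max\{s,t\}u\le\frac{2Dd}R,\qquad\sqrt{st}\,u\le\frac{Dd}R.$$

#### 3.2.1 Proof of Theorem 2

By homogeneity, assume $\lambda=1$, and let $a=\min\{s,t\}\le1$. Since $\delta(v)/v^2$ is nondecreasing, $st\,\delta(u)\ge a^2\delta(u)\ge\delta(au)$. Lemma 5 therefore gives
$$V_2(z;y)\ge\tfrac12(t-s)^2+\delta(au)/D.$$
The choice $b=\min\{au,d\}$ has $d-b\le D|t-s|$ by Lemma 6. This proves the first claim.

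For the second claim, let $s,t\ge0$ be arbitrary. Since $|v^{q-1}-s^{q-1}|\ge|v-s|^{q-1}$, Lemma 5 gives
$$qV_q(z;y)\ge|t-s|^q+(\alpha/D)(au)^q.$$
Hölder's inequality applied to $d\le D|t-s|+au$ now yields $d^q\le qV_q(z;y)/\mu$. ∎

#### 3.2.2 Proof of Theorem 3

Again assume $\lambda=1$. Since $st\le1$ and $\omega(v)/v^2$ is nonincreasing, Lemma 6 gives
$$st\,\omega(u)\le\omega(\sqrt{st}\,u)\le\omega(Dd/R).$$
Lemma 5 and $|t-s|\le d/R$ prove the first claim.

For the second claim, let $s,t\ge0$ be arbitrary. Since $|v^{p-1}-s^{p-1}|\le|v-s|^{p-1}$,
$$pV_p(z;y)\le|t-s|^p+\frac\beta R(\sqrt{st}\,u)^{2p-2}(tu)^{2-p}\le Ld^p.\qquad∎$$

#### 3.2.3 Proof of Theorem 4

We have $V_r(z;x)=(\gamma(z)^r-1)/r+\zeta^T(x-z)/\zeta^Tx$. The first term vanishes on $\operatorname{bdry}S$ and is nonpositive on $S$. ∎

## 4 A Universal Method for Feasibility and Optimization

As in [1], both problems reduce to
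$$h_*=\min_yh(y)>0,\qquad h=\max_ih_i,$$
with finite, convex, nonnegative $h_i$. A *round* evaluates every $h_i$ and one subgradient of each at a single point.

**The Inner Iteration.** The method keeps an incumbent $\bar y$, whose *gap* is $h(\bar y)-h_*$. The routine $\mathtt{try}(\Delta,b)$ sets $\tau=h(\bar y)-\Delta$ and $x_0=z_0=\bar y$. For $j=0,\dots,b-1$, with $\theta_j=2/(j+2)$, it computes
$$\begin{aligned}
w_j&=(1-\theta_j)x_j+\theta_jz_j,\qquad g_{ij}\in\partial h_i(w_j),\\
z_{j+1}&=\operatorname{argmin}\{\|z-z_j\|\mid h_i(w_j)+g_{ij}^T(z-w_j)\le\tau\ \ \forall i\},\\
x_{j+1}&=(1-\theta_j)x_j+\theta_jz_{j+1}.
\end{aligned}$$
The call *succeeds* if $h(x_b)\le h(\bar y)-\Delta/2$, and then $x_b$ becomes the incumbent. Otherwise it *fails*. It also fails if a subproblem is infeasible. Each subproblem is a quadratic program with one constraint per component, the same size as in the accelerated method of [1].

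**The Outer Iteration.** Given $y_0$ and $\epsilon$, let $\Delta_k=2^{-k}h(y_0)$, and let $K\ge0$ be the first index with $\Delta_K\le\epsilon$. Start with $\bar y=y_0$, level $k=0$, and budgets $b_0=\dots=b_K=1$.

A *visit* to level $k$ calls $\mathtt{try}(\Delta_k,b_k)$ until one call fails or four succeed. The next visit is chosen as follows.

- After four successes, set $b_{k-1}\leftarrow\max\{2b_{k-1},b_k/4\}$ and visit level $k-1$.
- After a failure with $k<K$, visit level $k+1$.
- After a failure with $k=K$, set $b_K\leftarrow2b_K$ and visit level $K$ again.

Four successes prove that the previous level was abandoned too early. Thus, until accuracy $\epsilon$ is reached, a budget grows only when it was too small.

The analysis uses two assumptions that the method never sees. Suppose $Y_0=\{h\le h(y_0)\}$ is compact, and let $Q=Y_0+B(0,\operatorname{diam}Y_0)$.

**(A1)** For a smoothness modulus $\hat\omega$, all $i$ and all $y,z\in Q$, we have $V_{h_i^2/2}(z;y)\le h_*\hat\omega(\|z-y\|)$. The subgradient here is $h_i(y)$ times the one returned for $h_i$.

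**(A2)** Every nonoptimal $y\in Y_0$ has $\operatorname{dist}(y,\operatorname{argmin}h)\le\hat\rho(h(y)-h_*)$. Here $\hat\rho>0$ is nondecreasing and $\hat\rho(\Delta)/\Delta$ is nonincreasing.

**Theorem 7.** *Under (A1) and (A2), the gap is at most $\epsilon$ after at most $170\sum_{k=0}^K\hat N_k$ rounds, where*
$$\hat N_k=\max\{1,\ N_{\hat\omega}(\hat\rho(\Delta_k),\Delta_k/10)\}.$$

The proof is in Appendix A.3. For the rest of this section, $(\omega,\delta)$ is normalized and $\epsilon\in(0,1]$. The symbol $C$ denotes constants depending only on $A$. In particular, they do not depend on the moduli, the dimension, or $m$.

**Theorem 8 (Guarantees for Feasibility Problems).** *Suppose each $(S_i,e_i)\in\mathcal S_A(\omega,\delta)$ and $\bigcap_iS_i\ne\emptyset$. Run the method on $h=\max\{1,\gamma_{S_1,e_1},\dots,\gamma_{S_m,e_m}\}$ from $y_0=e_1$. Within $C\,\mathcal T(\epsilon)$ rounds,*
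$$\max_i\gamma_{S_i,e_i}(\bar y)\le1+\epsilon.$$

*Proof.* Write $\gamma_i=\gamma_{S_i,e_i}$. Here $h_*=1$. Each $\gamma_i$ is $A$-Lipschitz and $\|e_1-e_i\|\le2A$, so $h(y_0)\le2A^2$ and $Y_0\subseteq B(e_1,2A^3)$. Hence $\operatorname{diam}Q\le C$, and $h\le\lambda$ on $Q$ for some $\lambda\ge1$ depending only on $A$. Since $d^2\le C\omega(d)$ for $d\le\operatorname{diam}Q$, Theorem 3 gives (A1) with $\hat\omega=C\omega$.

For (A2), let $y\in Y_0$ have gap $\Delta>0$, and let $y^*$ be the nearest feasible point. The midpoint $w$ of $y$ and $y^*$ is infeasible, so $\gamma_i(w)>1$ for some $i$. For this gauge,
$$V_2(y;w)+V_2(y^*;w)=\tfrac12\gamma_i(y)^2+\tfrac12\gamma_i(y^*)^2-\gamma_i(w)^2\le\tfrac12(h(y)^2-1)\le C\Delta.$$
Theorem 2 then gives $\|y-y^*\|\le C(\sqrt\Delta+\rho(C\Delta))\le C\rho(\Delta)$, where the last step uses $\Delta\le C$. So (A2) holds with $\hat\rho=C\rho$.

By Lemma 1, $\hat N_k\le CN(\Delta_k)$, and comparing the sum with the integral gives $\sum_{k\le K}N(\Delta_k)\le C\,\mathcal T(\epsilon)$. Theorem 7 completes the proof. ∎

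For problem (2), take every $e_i=0$ and scale $f$ so that $f(0)=1$. We allow two kinds of objective:

- $f(x)=1+c^Tx$ with $\|c\|\le A$;
- $f$ is finite and concave, $B(0,1/A)\subseteq\{f>0\}\subseteq B(0,A)$, and $V_{-f}(x';x)\le A\omega(\|x'-x\|)$ on $\{f>0\}$.

The radial dual [7] minimizes $h=\max\{f^\Gamma,\gamma_{S_1,0},\dots,\gamma_{S_m,0}\}$. For the first kind, $f^\Gamma(y)=(1-c^Ty)_+$. For the second, $f^\Gamma(y)$ is the root of $vf(y/v)=1$. This root exists and is unique because $vf(y/v)$ is continuous, increases in $v$ with slope at least $f(0)=1$, and is below one for small $v$.

Curvature is needed only at one maximizer $x^*$, in the form
$$f_*-f(x)\ge\delta(\|x-x^*\|/A)\qquad\text{for all feasible }x. \tag{5}$$
By optimality, $f$ has a supergradient $\sum_i\lambda_i\zeta_i$ at $x^*$, with $\lambda_i\ge0$ and unit normals $\zeta_i$ of the active sets. Consequently,
$$f_*-f(x)=V_{-f}(x;x^*)+\sum_i\lambda_i\zeta_i^T(x^*-x).$$
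Every term on the right is nonnegative. After enlarging $A$, condition (5) therefore follows from curvature of the objective alone, or of any one set with $\lambda_i>0$. The corresponding result in [1] requires curvature of the objective and of every set.

**Theorem 9 (Guarantees for Optimization Problems).** *Let $f$ be as above and satisfy (5). Let each $S_i$ be $A\omega$-smooth with $B(0,1/A)\subseteq S_i\subseteq B(0,A)$. Run the method on the radial dual from $y_0=0$. Within $C\,\mathcal T(\epsilon)$ rounds, the feasible point $x=\bar y/h(\bar y)$ satisfies*
$$f_*-f(x)\le f_*^2\,\epsilon\le(1+A^2)^2\epsilon.$$

*Proof.* Supergradients of $f$ at $0$ have norm at most $A$, so $1\le f_*\le1+A^2$. For any $y$, the point $x=y/h(y)$ is feasible and $f(x)\ge1/h(y)$. It follows that $h_*=1/f_*$, attained at $y^*=x^*/f_*$. If $y\in Y_0$ has gap $\Delta>0$, then $f_*-f(x)\le f_*^2\Delta$. By (5),
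$$\|y-y^*\|\le h_*\|x-x^*\|+A\Delta\le C\rho(\Delta),$$
which is (A2).

We turn to (A1). Since $h(0)=1$, we have $Q\subseteq B(0,3A)$, and Theorem 3 handles the gauges as before. For affine $f$, the function $\frac12(f^\Gamma)^2$ has an $A^2$-Lipschitz gradient.

For the second kind of objective, write $y=sx$ and $z=tx'$ with $sf(x)=tf(x')=1$. Let $\xi$ be a supergradient of $f$ at $x$, and put $H=f(x)-\xi^Tx$ and $g=-\xi/H$. The inequality $f(w)\le H+\xi^Tw$ on $B(0,1/A)$ gives $H\ge1$ and $\|g\|\le A$. Direct substitution shows
$$t-s-g^T(z-y)=t\,V_{-f}(x';x)/H\ge0.$$
Thus $f^\Gamma$ is convex and $A$-Lipschitz, with subgradient $g$ at $y$, and
$$V_{(f^\Gamma)^2/2}(z;y)=\tfrac12(t-s)^2+st\,V_{-f}(x';x)/H.$$
This has the form of Lemma 5. The decompositions $z-y=(t-s)x+t(x'-x)=(t-s)x'+s(x'-x)$ give
$$\max\{s,t\}\|x-x'\|\le(1+A^2)\|z-y\|.$$
As $s,t\le C$ on $Q$, the argument of Section 3.2.2 bounds $V_{(f^\Gamma)^2/2}(z;y)$ by $C\omega(\|z-y\|)$. So (A1) holds with $\hat\omega=C\omega$, and we conclude as in Theorem 8. ∎

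Table 2 applies Theorem 8 to Example 3. Its first two rows are the non-quadratic settings tested in [1].

| $(p_1,p_2)$ | Guarantee of [1] | Theorem 8 |
|---|---|---|
| $(1.5,\,1.8)$ | $O(\epsilon^{-1})$ | $O(\epsilon^{-1/5})$ |
| $(3,\,4)$ | $O(\epsilon^{-1/2})$ | $O(\epsilon^{-1/4})$ |
| $(1.5,\,4)$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-1/2})$ |

*Table 2. Iterations needed to intersect a $p_1$-norm and a $p_2$-norm ellipsoid. In both columns the constants depend on the data and the dimension.*

## 5 A Matching Lower Bound

A *line query* names any line. It returns the intersection of that line with the set, together with unit normals at the endpoints. One such query evaluates the gauge and a subgradient with respect to any interior point.

**Theorem 10.** *Let $(\omega,\delta)$ be normalized and $\epsilon\in(0,1]$. In all sufficiently large dimensions, every randomized method making at most $\mathcal T(\epsilon)/130$ line queries fails each of the following tasks, on some instance, with probability at least $0.9$.*

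*(a) Given $(S,0)\in\mathcal S_{160}(\omega,\delta)$ and $f(x)=1+c^Tx$ with $\|c\|=1$, find $x\in S$ with $f_*-f(x)\le\epsilon/65$.*

*(b) Given intersecting sets with $(S_1,e_1),(S_2,e_2)\in\mathcal S_{160}(\omega,\delta)$, find $y$ with $\max_i\gamma_{S_i,e_i}(y)\le1+\epsilon/65$.*

The instances in (a) satisfy (5). By Lemma 1, changing $\epsilon$ by a constant factor changes $\mathcal T$ by a constant factor. Hence, for each fixed $A\ge160$, both problems have dimension-free complexity $\Theta(\mathcal T(\epsilon))$ rounds, uniformly in $\omega$, $\delta$ and $\epsilon$.

Liu and Grimmer suggested that uniform convexity might account for the linear convergence they observed with $4$-norms. Theorem 10 shows that the moduli $(t^2,t^4)$ alone cannot give a dimension-free rate better than $1/T^4$.

### 5.1 The Construction

**Scales.** Let $r_k=2^{J-k}\rho(\epsilon)$ for $k=1,\dots,J$, with $J$ chosen so that $r_1\in(1/2,1]$. In this section, put
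$$\Delta_k=\delta(r_k),\qquad\kappa_k=\Delta_k/r_k^2,\qquad n_k=\lfloor N(\Delta_k)\rfloor\ge1,\qquad M=\textstyle\sum_kn_k.$$
Then $\Delta_J=\epsilon$, $\Delta_{k+1}\le\Delta_k/4$, and $1\ge\kappa_1\ge\dots\ge\kappa_J$. Set $\kappa_{J+1}=\kappa_J$ and $\Delta_0=1$.

For $\Delta\in[\Delta_k,\Delta_{k-1}]$ we have $\rho(\Delta)\le2r_k$. Lemma 1 gives $N(\Delta)\le16N(\Delta_k)\sqrt{\Delta_k/\Delta}$, so this interval contributes at most $64n_k$ to (3). Therefore
$$\mathcal T(\epsilon)\le65M. \tag{6}$$

Split $\{1,\dots,M\}$ into consecutive blocks of sizes $n_1,\dots,n_J$. For $l$ in block $k$, define
$$s_l=\frac{r_k}{\sqrt{n_k}},\quad\sigma_l=\frac{\Delta_k}{n_k},\quad\eta_l=\frac{r_k}{n_k^{3/2}},\quad a_l=\frac{8\sigma_l}{\eta_l},\quad\nu_l=\frac{\kappa_k-\kappa_{k+1}}{n_k},\quad\mu_l=\kappa_1-\sum_{j<l}\nu_j.$$
Note that $\sigma_l=\kappa_ks_l^2$, $a_ls_l=8\Delta_k$, and $\mu_l\in[\kappa_{k+1},\kappa_k]$. Since $n_k\le N(\Delta_k)$, we have $\sigma_l\le\omega(\eta_l)$. Hence
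$$a_l\le8\,\omega(\eta_l)/\eta_l\le8,\qquad a_l^2/\sigma_l\le64\,\omega(\eta_l)/\eta_l^2. \tag{7}$$

**The Hard Function.** Take orthonormal $u_1,\dots,u_M\in\mathbb R^{n-1}$. Let
$$c_l=\sum_{j<l}s_ju_j,\qquad x^\circ=c_{M+1},\qquad\Sigma_l=\sum_{j\ge l}\sigma_j.$$
For $l$ in block $k$, let $W_l=B(c_l,2r_k)$, and define
$$U_l(x)=\mu_l\|x-c_l\|^2+\sum_{j<l}\nu_j\operatorname{dist}(x,W_j)^2,\qquad P_l(x)=U_l(x)-a_lu_l^Tx+5\Sigma_l.$$
The weights in each $U_l$ sum to $\kappa_1\le1$. As $l$ grows, curvature is removed near $x^\circ$ and kept at larger distances.

Writing $\Pi_l=\pi_1+\dots+\pi_l$, we combine the pieces by maximizing over the probability simplex:
$$G(x)=\max_\pi\Big\{\sum_l\pi_lP_l(x)-\frac12\sum_l\sigma_l(\pi_l^2+\Pi_l^2)\Big\}. \tag{8}$$
The maximizer is unique. Thus $G$ is convex and differentiable, with $\nabla G=\sum_l\pi_l\nabla P_l$.

For $l$ in block $k$, we have $\|x^\circ-c_l\|^2\le\frac43r_k^2$ and $\Sigma_l\le\frac43\Delta_k$. So $x^\circ$ lies in every $W_j$, and $P_l(x^\circ)\le(\frac43-8+\frac{20}3)\Delta_k=0$. Together with the choice of the $l$th vertex in (8), this gives
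$$G(x^\circ)\le0,\qquad G(x)\ge4\Sigma_l-a_lu_l^Tx. \tag{9}$$

Finally, let $\chi_l(x)=\|x-c_l\|^2-\operatorname{dist}(x,W_l)^2$. Then $\chi_l\ge0$, $\|\nabla\chi_l\|\le4r_k$, and
$$U_{l+1}(x)-U_l(x)=-\nu_l\chi_l(x)+\mu_{l+1}(s_l^2-2s_lu_l^Tx). \tag{10}$$

### 5.2 Properties of the Hard Function

**Lemma 11.** *Let $\vartheta=\min_j\sigma_j/18$. If $|u_j^Tx|\le\vartheta$ for all $j\ge l$, then the maximizer in (8) is supported on $\{1,\dots,l\}$, and $G(x)\ge3\Sigma_l$.*

*Proof.* For $l\le j<M$, (7) and (10) give
$$P_{j+1}(x)-P_j(x)\le\sigma_j+18\vartheta-5\sigma_j\le-3\sigma_j.$$
Moving mass from $\pi_{j+1}$ to $\pi_j$ increases only $\pi_j$ and $\Pi_j$. It therefore raises the penalty in (8) at rate at most $2\sigma_j$. Optimality forces $\pi_{j+1}=0$. The bound on $G$ follows from (9). ∎

**Lemma 12.** *If $d=\|x'-x\|\le16$, then*
$$512\,\delta(d/32)\le V_G(x';x)\le21d^2+48\,\omega(d).$$

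*Proof.* Assume $d>0$. Let $v=x'-x$, and let $\pi,\pi'$ be the maximizers at $x,x'$.

*Lower bound.* Using $\pi$ in (8) at $x'$ gives $V_G(x';x)\ge\sum_l\pi_lV_{U_l}(x';x)$. Suppose $j$ lies in a block $k$ with $16r_k\le d$. The bound on $\nabla\chi_j$ gives
$$V_{\operatorname{dist}(\cdot,W_j)^2}(x';x)\ge d^2-8r_kd\ge d^2/2.$$
Let $k$ be the first block with $16r_k\le d$, or $k=J$ if there is none. In every $U_l$, the quadratic term and the terms just estimated have total weight at least $\kappa_k$. Hence $V_G(x';x)\ge\kappa_kd^2/2$.

The choice of $k$, together with $r_1>1/2$, ensures $r_k\ge d/32$. Thus $\kappa_k\ge\delta(d/32)/(d/32)^2$, which gives the lower bound.

*Upper bound.* Put $\xi=\pi'-\pi$ and $\Xi_l=\xi_1+\dots+\xi_l$. By optimality of $\pi$, the objective of (8) at $(\pi',x)$ is at most $G(x)-\frac12\sum_l\sigma_l(\xi_l^2+\Xi_l^2)$. Also $V_{P_l}(x';x)\le d^2$. Therefore
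$$V_G(x';x)\le d^2+\sum_l\Big(\xi_l\nabla U_l(x)^Tv-\frac{\sigma_l}2\Xi_l^2\Big)+\sum_l\Big(a_l|\xi_l||u_l^Tv|-\frac{\sigma_l}2\xi_l^2\Big).$$

For the first sum, use $\Xi_M=0$ to write $\sum_l\xi_l\nabla U_l=-\sum_{l<M}\Xi_l\nabla(U_{l+1}-U_l)$. Apply (10) and maximize over each $\Xi_l$. With $k$ denoting the block of $l$, the first sum is at most
$$\sum_l\frac{(4\nu_lr_kd+2\kappa_ks_l|u_l^Tv|)^2}{2\sigma_l}\le16d^2\sum_k\frac{(\kappa_k-\kappa_{k+1})^2}{\kappa_k}+4\sum_l(u_l^Tv)^2\le20d^2.$$

For the second sum, split the indices according to $\eta_l$.

- If $\eta_l\le d$, then (7) gives $a_l\le8\omega(d)/d$. Since $\|\xi\|_1\le2$, these indices contribute at most $16\omega(d)$.
- If $\eta_l>d$, the $l$th term is at most $a_l^2(u_l^Tv)^2/(2\sigma_l)\le32\,\omega(d)(u_l^Tv)^2/d^2$. These indices contribute at most $32\omega(d)$. ∎

### 5.3 Proof of Theorem 10

**The Set.** Define $S=\{\Psi\le1\}\subseteq\mathbb R^{n-1}\times\mathbb R$, where
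$$\Psi(x,t)=G(x)/48+(\|x\|-2)_+^2+t^2.$$
All the $c_l$ and $x^\circ$ have norm below $2$. By (7) and (9),
$$-8\|x\|\le G(x)\le(\|x\|+2)^2+8\|x\|+7,\qquad\|\nabla G(x)\|\le2\|x\|+12.$$
Consequently $\Psi(0)\le1/2$ and $B(0,1/2)\subseteq S$. Points of $S$ have $\|x\|\le4$ and $t^2\le2$, so $S\subseteq B(0,5)$. At a boundary point $w$, convexity gives $\nabla\Psi(w)^Tw\ge1/2$. Thus $1/10\le\|\nabla\Psi(w)\|\le8$.

Consider two points of $S$ at distance $d\le10$. Either their $x$-parts or their $t$-parts are at least $d/2$ apart, and $d^2\le10\omega(d)$. Lemma 12 therefore gives
$$8\,\delta(d/64)\le V_\Psi\le16\,\omega(d).$$
By (4), $(S,0)\in\mathcal S_{160}(\omega,\delta)$. By (9), $(x^\circ,1)\in S$.

**Reduction to One Task.** For (a), take $f(x,t)=1+t$. Success yields a point of $S$ with $t\ge1-\epsilon/65$.

For (b), take $S_1=S$ and $e_1=0$, and let $(S_2,e_2)$ be their reflection in the hyperplane $t=1$. Both sets contain $(x^\circ,1)$, and a query to either is one query to $S$. A successful output $(x,t)$ yields
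$$\frac{(x,\max\{t,2-t\})}{1+\epsilon/65}\in S.$$
It therefore suffices to rule out finding a point of $S$ with $t\ge1-\epsilon/65$.

**Hiding the Directions.** Let the method make $T\le\mathcal T(\epsilon)/130$ queries, so $T\le M/2$ by (6). Draw $(u_1,\dots,u_M)$ uniformly among orthonormal frames, and fix the method's random bits.

Consider a surrogate run in which the $l$th query is answered with (8) restricted to $\pi$ supported on $\{1,\dots,l\}$. That answer depends only on $u_1,\dots,u_l$. The bounds on $G$ above hold for the restricted function too, so the surrogate set also lies in $B(0,5)$. Regard the output as query $T+1$.

In this run, the $x$-parts of the points in query $l$ span a subspace of dimension at most two, determined by $u_1,\dots,u_{l-1}$. Given these vectors, each $u_j$ with $j\ge l$ is uniform on the unit sphere of an $(n-l)$-dimensional space. Its projection onto the query subspace has expected squared norm at most $2/(n-M)$. For large $n$, Markov's inequality and a union bound show that, with probability at least $0.9$, all these projections have norm at most $\vartheta/5$.

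On this event, Lemma 11 applies along the part of each query line inside $B(0,5)$. The true and surrogate functions have the same values and gradients there, so the two runs coincide by induction.

At least $M/2\ge n_J/2$ indices exceed $T$, so $\Sigma_{T+1}\ge\epsilon/2$. If the output $(x,t)$ lies in $S$, Lemma 11 gives $G(x)\ge3\epsilon/2$. Then $t^2\le1-\epsilon/32$, so $t\le1-\epsilon/64$ and the method fails. Averaging over the random bits yields one frame on which it fails with probability at least $0.9$. ∎

## 6 Conclusion

The squared gauge inherits general moduli of smoothness and convexity from its set. These moduli determine the dimension-free complexity of feasibility and optimization through the integral (3), and one method attains it without knowing them.

The results have three limitations. We have not optimized the dependence on $A$. The lower bound requires high dimension, so faster rates are possible in fixed dimension. For optimization, Theorem 9 bounds the time at which the incumbent becomes accurate, but the method does not certify that this has happened.

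## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

For $\lambda\ge1$, the definition of a smoothness modulus gives $\lambda\omega(t)\le\omega(\lambda t)\le\lambda^2\omega(t)$. Hence $F(N)=N\omega(rN^{-3/2})$ satisfies
$$\lambda^{-2}F(N)\le F(\lambda N)\le\lambda^{-1/2}F(N).$$
So $F$ is a continuous decreasing bijection of $(0,\infty)$. The monotonicity claims and the bounds in $\Delta$ follow. Replacing $r$ by $\lambda r$ multiplies $F$ by at most $\lambda^2$, and thus multiplies $N_\omega$ by at most $\lambda^4$.

Now take a normalized pair, $\Delta\le1$, and $r=\rho(\Delta)$. Then $F(1)=\omega(r)\ge r^2\ge\Delta$, with equality when $\Delta=1$. This gives $N(\Delta)\ge1$ and $N(1)=1$. The last claim follows from $\rho(\Delta)\le\rho(\Delta')\le\sqrt2\,\rho(\Delta)$. ∎

### A.2 Proof of Lemma 6

The gauge is $1/R$-Lipschitz, so $|t-s|\le d/R$. The next two inequalities follow from
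$$z-y=(t-s)x+t(x'-x)=(t-s)x'+s(x'-x).$$

The last inequality is symmetric in the two points, so assume $a=\|x\|\ge b=\|x'\|$. Let $\theta$ be the angle between $x$ and $x'$. Then
$$d^2\ge4st\,ab\sin^2(\theta/2),\qquad u^2=(a-b)^2+4ab\sin^2(\theta/2).$$

Let $\zeta'$ be a unit normal at $x'$, and let $H=\zeta'^Tx'\in[R,b]$. Define $0\le\psi'\le\psi<\pi/2$ by $\cos\psi=H/a$ and $\cos\psi'=H/b$. The angle between $\zeta'$ and $x'$ is $\psi'$. Since $\zeta'^Tx\le H$, the angle between $\zeta'$ and $x$ is at least $\psi$. Thus $\theta\ge\psi-\psi'$, and
$$\frac{(a-b)^2}{4ab}=\frac{\sin^2\frac{\psi+\psi'}2\,\sin^2\frac{\psi-\psi'}2}{\cos\psi\cos\psi'}\le\tan^2\psi\,\sin^2\frac\theta2.$$
Therefore $st\,u^2\le d^2/\cos^2\psi\le(Dd/R)^2$. ∎

### A.3 Proof of Theorem 7

**Step 1: A sufficient budget guarantees success.** We claim that $\mathtt{try}(\Delta_k,b)$ succeeds whenever the gap is at least $\Delta_k$ and $b\ge\hat N_k$.

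Let $E\ge\Delta_k$ be the gap, so that $\tau\ge h_*$. Let $y^\tau$ be the point of $\{h\le\tau\}$ nearest to $\bar y$, at distance $r>0$. By convexity, moving the fraction $\Delta_k/E$ of the way to a nearest minimizer reaches $\{h\le\tau\}$. Hence (A2) gives
$$r\le\Delta_k\,\hat\rho(E)/E\le\hat\rho(\Delta_k).$$

The point $y^\tau$ is feasible in every subproblem. With $d_j=\|z_{j+1}-z_j\|$, the projection inequality gives
$$\|z_{j+1}-y^\tau\|^2\le\|z_j-y^\tau\|^2-d_j^2.$$
So $\sum_jd_j^2\le r^2$, and all iterates lie in $B(y^\tau,r)\subseteq Q$.

Fix $i$, and let $\phi=\frac12(h_i^2-\tau^2)$ and $s=h_i(w_j)\ge0$. The linearization of $\phi$ at $w_j$, evaluated at $z_{j+1}$, is at most
$$\tfrac12s^2+s(\tau-s)-\tfrac12\tau^2\le0.$$
Evaluated at $x_j$, it is at most $\phi(x_j)$. Since $\|x_{j+1}-w_j\|=\theta_jd_j$, (A1) gives
$$\phi(x_{j+1})\le(1-\theta_j)\phi(x_j)+h_*\hat\omega(\theta_jd_j).$$
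Multiply by $(j+1)(j+2)$ and sum over $j<b$. Using $\hat\omega(t)\le\hat\omega(\eta)(1+t^2/\eta^2)$ with $\eta=rb^{-3/2}$, we obtain
$$\phi(x_b)\le h_*\hat\omega(\eta)\Big(b+\frac{4r^2}{b(b+1)\eta^2}\Big)\le5h_*\,b\,\hat\omega(rb^{-3/2})\le\frac{h_*\Delta_k}2.$$
Since $\phi\ge\tau(h_i-\tau)$ and $\tau\ge h_*$, every $i$ has $h_i(x_b)\le\tau+\Delta_k/2$. This proves the claim.

**Step 2: Budgets stay small.** We show by induction that all budgets satisfy $b_k\le2\hat N_k$ at the start of each visit that begins with gap above $\epsilon$. This holds initially. Lemma 1 and the monotonicity of $\hat\rho$ give $\hat N_k\le4\hat N_{k-1}$.

If $b_K$ has just been doubled, then a call failed while the gap exceeded $\epsilon\ge\Delta_K$. By Step 1, the old value of $b_K$ was below $\hat N_K$.

Suppose instead that level $k$ has just had four successes. They lowered $h$ by at least $2\Delta_k$. This is impossible for $k=0$, so $k\ge1$. The latest visit to level $k-1$ ended in a failure, and $b_{k-1}$ has not changed since. At that failure the gap was at least $2\Delta_k=\Delta_{k-1}$, so Step 1 gives $b_{k-1}<\hat N_{k-1}$. Also $b_k/4\le\hat N_k/2\le2\hat N_{k-1}$. The updated budget is therefore at most $2\hat N_{k-1}$.

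**Step 3: Counting rounds.** A visit to level $k$ makes at most four calls and costs at most $8b_k$ rounds. There are three kinds of visit.

- The first visit to a level has budget one and costs at most $8$.
- A visit immediately after its own budget is updated to a value $b$ costs at most $8b$. Charge it to that update.
- Any other visit to level $k$ is the first return after a move from $k$ to $k-1$. That move updated $b_{k-1}$ to a value $b\ge b_k/4$, and $b_k$ has not changed since. The visit costs at most $32b$. Charge it to that update.

Each update to a value $b$ is thus charged at most $40b$. The successive values of $b_k$ at least double and, by Step 2, never exceed $2\hat N_k$. They therefore sum to at most $4\hat N_k$. Including the evaluation of $h(y_0)$, the number of rounds needed to reach gap at most $\epsilon$ is bounded by
$$1+8(K+1)+160\sum_{k=0}^K\hat N_k\le170\sum_{k=0}^K\hat N_k.\qquad∎$$
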